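# Stabilizability of Generic Planar Formations with Heterogeneous Sensing on Bipartite Graphs: The $n$ Robot Case

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study planar teams of single-integrator robots of two kinds. Bearing robots share a compass and measure only directions. Distance robots measure relative positions and have no compass. Every edge of the connected sensing graph joins robots of different kinds, and there is neither memory nor communication. For a generic desired formation, we determine exactly which graphs allow exponential stabilization at rest. Call a set of robots *blind* if a single edge joins it to the rest of the team, and either this edge leaves from a bearing robot or the set has one member. If three blind sets are pairwise disjoint, no continuously differentiable law gives local exponential stability. On every other graph, we construct a smooth bounded law that gives local exponential stability and, from almost every initial configuration, convergence without any two robots coinciding. Rigidity is not required: all paths and all bridgeless graphs in this class qualify. If at most one distance robot is a leaf, the closed loop has no flipped equilibrium and no moving formation. Tuning the standard gradient laws cannot achieve this, since on every even ring of at least six robots an open set of formations is unstable for all positive gains.

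## I. INTRODUCTION

Formation shape control asks a team of robots to reach a prescribed geometry using measurements of their neighbors. The classical solutions are gradient laws for distances [1], bearings [2], or a mixture of both [3]. They rely on a rigid graph, and on both ends of an edge regulating the same quantity. When each constraint belongs to one robot only, the gradient structure is lost. Local stability then depends on the gains and the geometry [4], [5], and global stabilization can be obstructed [6]. Almost global convergence on arbitrary connected graphs was recently obtained in [7], for robots that all measure relative positions, integrate internal variables, and exchange messages.

Chan, Jayawardhana, and Garcia de Marina [8] introduced a setting in which the two ends of every edge carry different sensors. They analyzed the gradient laws for two and three robots. For two robots they obtained almost global convergence. For three they obtained local stability, and found attractive flipped equilibria and attractive distorted formations that travel at constant velocity. Chen, Jayawardhana, and Garcia de Marina [9] later defined rigidity and persistence for heterogeneous teams. They gave sufficient gain conditions, based on linearization, for adding one robot at a time. These works leave open which large teams can hold a formation with such sensors, and whether they can reach it from far away.

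We answer both questions for generic planar formations on bipartite graphs, in the sensing model of [8]. Theorem 1 shows that the following are equivalent:

- Some continuously differentiable memoryless law makes the formation, at rest, locally exponentially stable.
- Some smooth bounded memoryless law does so and also achieves collision-free convergence from almost every initial configuration.
- The graph has no three pairwise disjoint blind sets.

Thus local stabilizability already implies almost global stabilizability, and $n-1$ edges can suffice. The laws differ from the gradient laws, which is unavoidable on rings of six or more robots (Proposition 2). Their constants are computed offline from the graph and the desired formation. During operation, each robot uses only its own current measurements.

The main idea is that a bearing robot can lend its compass to a distance robot without sending a message. Once their common edge is held in the desired direction, the distance robot can read the global orientation from that edge. We split the team into small groups that stabilize quickly, and join them by slower corrections of linear errors.

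Several tools come from earlier work. Successively smaller gains go back to Fisher and Fuller [10] and were used for local formation stabilization in [4]. Combining them with bounded inputs is in the spirit of Teel [11]. Our relay robots use a saturated complex Laplacian law [12]. The fact that a bearing reveals the sign of a linear position error is also used in [13]. The volume arguments follow ideas of Aizenman [14] and Rantzer [15], and the graph decomposition adapts ear decompositions [16].

Section II states the problem, and Section III proves the two negative results. Section IV treats the small groups, from which Section V assembles the law for $n$ robots. Examples and conclusions follow in Sections VI and VII. Two technical proofs are placed in the Appendix.

*Notation:* We identify the plane with $\mathbb C$, write $\mathrm i$ for the imaginary unit, and set $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. Linearity, rank, dimension, and divergence are understood over $\mathbb R$. The vector $[b]_i\in\mathbb C^n$ has entry $b$ in position $i$ and zeros elsewhere. The letters $c$ and $C$ denote positive constants that may change from line to line.

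## II. PRELIMINARIES

### A. Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple bipartite graph on $n\ge2$ vertices. Its two classes are the *distance robots* $\mathcal D$ and the *bearing robots* $\mathcal B$. The two ends of an edge sense each other, and $\mathcal N_i$ is the neighbor set of $i$. A *leaf* has one neighbor. A *bridge* is an edge that lies on no cycle.

**Definition 1.** A set $X\subset\mathcal V$ is *blind* if exactly one edge joins $X$ to $\mathcal V\setminus X$, and either the end of this edge in $X$ is a bearing robot or $|X|=1$.

Every blind set is one of the two components left by deleting a bridge.

### B. Formations and admissible control laws

The robots obey $\dot p_i=u_i$ with $p_i\in\mathbb C$. Write $z_{ij}=p_j-p_i$, $d_{ij}=|z_{ij}|$, and $g_{ij}=z_{ij}/d_{ij}$. Let $\Omega$ be the set of configurations in which no two neighbors coincide. A law $u:\Omega\to\mathbb C^n$ is *admissible* if

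$$
u_i=\begin{cases}F_i\big((g_{ij})_{j\in\mathcal N_i}\big),& i\in\mathcal B,\\[2pt] F_i\big((z_{ij})_{j\in\mathcal N_i}\big),& i\in\mathcal D,\end{cases}\tag{1}
$$

where each $F_i$ is continuously differentiable and

$$
F_i(e^{\mathrm i\alpha}z)=e^{\mathrm i\alpha}F_i(z)\qquad\text{for all }\alpha\in\mathbb R,\ i\in\mathcal D.\tag{2}
$$

Condition (2) says that a distance robot can evaluate its law in an arbitrarily rotated frame. All frames have the same handedness.

A star marks values at the desired configuration $p^\star$. The gradient laws of [8], here with an arbitrary gain $K_{ij}>0$ at each end of each edge, are admissible:

$$
u_i=\begin{cases}\sum_{j\in\mathcal N_i}K_{ij}\,(g_{ij}-g_{ij}^\star),& i\in\mathcal B,\\[2pt] \sum_{j\in\mathcal N_i}K_{ij}\,\big(d_{ij}^2-(d_{ij}^{\star})^2\big)z_{ij},& i\in\mathcal D.\end{cases}\tag{3}
$$

### C. Flows and volume

Let $\Sigma\subset\mathbb C^n$ be the set where some two robots, neighbors or not, coincide. A solution is *collision-free* if it exists for all $t\ge0$ and never meets $\Sigma$.

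**Lemma 1.** Let $u$ be a smooth bounded vector field on $\mathbb C^n\setminus\Sigma$. Let $O\subset\mathbb C^n\setminus\Sigma$ be an open set that solutions cannot leave before reaching $\Sigma$, and suppose $\operatorname{div}u$ is bounded below on $O$. Then, for almost every initial point in $O$, the solution is collision-free and satisfies $\operatorname{div}u(p(t))<1$ at arbitrarily large times.

Appendix A contains the proof.

### D. Problem formulation

Let $\mathcal S_p$ be the set of translates of $p^\star$. Throughout, *generic* refers to the following condition, which holds on an open set of full measure.

**Assumption 1.** The points $p_i^\star$ are distinct, and no two edges of the desired formation are parallel or have equal length.

A law is *locally exponentially stabilizing* if it vanishes on $\mathcal S_p$ and

$$
\operatorname{dist}(p(t),\mathcal S_p)\le Ce^{-ct}\operatorname{dist}(p(0),\mathcal S_p)
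$$

whenever $p(0)$ is close enough to $\mathcal S_p$. It is *almost globally stabilizing* if, in addition, the solution from almost every initial configuration is collision-free and converges to a point of $\mathcal S_p$. We ask which graphs have admissible laws of each kind, and whether undesired equilibria and moving formations can be removed altogether.

## III. THE OBSTRUCTED SETUPS

### A. Three blind sets

**Proposition 1.** If $\mathcal G$ has three pairwise disjoint blind sets, no admissible law is locally exponentially stabilizing.

*Proof:* Let $u$ be admissible and vanish on $\mathcal S_p$. Let $X$ be blind, with bridge $\{i,j\}$ and $i\in X$.

If $i\in\mathcal B$, the inputs of the robots in $X$ depend only on the $2|X|-2$ relative coordinates inside $X$ and on the angle of $g_{ij}$. If $X=\{i\}$ with $i\in\mathcal D$, then (2) gives $u_i=F_i(d_{ij})g_{ij}$ with $F_i(d_{ij}^\star)=0$, so the derivative of $u_i$ at $p^\star$ has rank at most one. In both cases, the rows of $Du(p^\star)$ belonging to $X$ have rank at most $2|X|-1$.

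Three disjoint blind sets therefore give $\operatorname{rank}Du(p^\star)\le2n-3$. The kernel contains a vector that is not a translation, so the dynamics modulo translations has a singular linearization. However, an exponentially stable equilibrium of a continuously differentiable system has a Hurwitz linearization [17, Cor. 4.3]. ∎

### B. Gradient laws on rings

A ring has no blind set, but the laws (3) can still fail on it.

**Proposition 2.** Let $\mathcal G$ be a ring with an even number $n\ge6$ of robots. There is a nonempty open set of desired formations that are unstable under (3) for every choice of positive gains.

*Proof:* Index the robots modulo $n$, with the even ones in $\mathcal D$. Let $f_k$ be a unit vector parallel to the desired edge $\{k,k+1\}$ for even $k$ and perpendicular to it for odd $k$. Put $h_k=-\mathrm if_{k-1}$. The linearization of (3) is

$$
\dot x_k=\alpha_k\langle f_k,x_{k+1}-x_k\rangle f_k+\alpha_k'\langle h_k,x_{k-1}-x_k\rangle h_k,
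$$

with $\alpha_k,\alpha_k'>0$. Suppose that $f_k=e^{\mathrm i\varphi_k}f_{k-1}$ with every $\varphi_k$ close to $2\pi/n\in(0,\pi/2)$. Then $f_k,h_k$ are independent, and writing $x_k=\xi_kf_k+\zeta_kh_k$ gives

$$
\begin{aligned}
\dot\xi_k&=\alpha_k(-\xi_k+\xi_{k+1}\cos\varphi_{k+1}+\zeta_k\sin\varphi_k),\\
\dot\zeta_k&=\alpha_k'(-\zeta_k+\zeta_{k-1}\cos\varphi_{k-1}+\xi_k\sin\varphi_k).
\end{aligned}
$$

The off-diagonal entries are nonnegative. Since $\cos(2\pi/n)+\sin(2\pi/n)>1$, all row sums are positive, whatever the gains. By the Perron–Frobenius theorem there is a positive eigenvalue.

It remains to find such formations. We need nonzero reals $t_k$ with $\sum_{k=0}^{n-1}t_k\,\mathrm i^ke^{2\pi\mathrm ik/n}=0$, the summands being the edge vectors. Any $n-1$ of these directions span the plane, so the solution space lies in none of the hyperplanes $t_k=0$. A solution with all $t_k\ne0$ therefore exists. It allows $f_k=e^{2\pi\mathrm ik/n}$, and all nearby formations satisfy the condition on $\varphi_k$. ∎

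## IV. THE TWO AND THREE ROBOT SETUPS

This section gives three laws for small groups. In Section V they will be disturbed by slower inputs. A *$\bar w$-perturbed solution* is a solution on $[0,\infty)$ in which each robot receives an additional continuous velocity of modulus at most $\bar w$.

### A. The pair

A *pair* consists of neighbors $i\in\mathcal D$ and $j\in\mathcal B$. Choose $\gamma\in\mathbb C$ with $|\gamma|=1$ and $\operatorname{Re}\gamma>0$, and set

$$
u_i=\gamma\left(\frac{\sqrt2\,d_{ij}}{\sqrt{d_{ij}^2+(d_{ij}^{\star})^2}}-1\right)g_{ij},\qquad u_j=\gamma\,(g_{ji}-g_{ji}^\star).\tag{4}
$$

**Lemma 2.** The field (4) has bounded divergence, and the dynamics of $z_{ij}$ has a Hurwitz linearization at $z_{ij}^\star$. For every $\delta>0$ there is $\bar w>0$ such that every $\bar w$-perturbed solution satisfies $|z_{ij}-z_{ij}^\star|\le\delta$ for all large $t$.

*Proof:* The singular terms cancel in $u_j-u_i$. With $z=z_{ij}$ we obtain

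$$
\dot z=-\gamma\nabla\Phi(z),\qquad \Phi(z)=\sqrt{2|z|^2+2(d_{ij}^{\star})^2}-\langle g_{ij}^\star,z\rangle .
$$

The function $\Phi$ is smooth and proper on all of $\mathbb C$, has a bounded positive definite Hessian, and is minimal at $z_{ij}^\star$. The divergence of (4) equals that of $-\gamma\nabla\Phi$, so it is bounded. The Hessian at $z_{ij}^\star$ defines a strict quadratic Lyapunov function for the linearization.

Along a perturbed solution,

$$
\dot\Phi\le-(\operatorname{Re}\gamma)|\nabla\Phi|^2+2\bar w|\nabla\Phi|.
$$

By convexity, $|\nabla\Phi|$ is bounded away from zero outside any neighborhood of $z_{ij}^\star$. For small $\bar w$, the solution therefore enters a prescribed small sublevel set and stays there. ∎

### B. The triple

A *triple* consists of a bearing robot $j$ and two of its neighbors, labeled $1$ and $2$. For $i=1,2$, write $d_i=d_{ij}$ and $g_{ij}=e^{\mathrm i\phi_i}$, and put $\vartheta=\phi_2-\phi_1$. For constants $\mu,\kappa>0$ and $0<\tau\le1$, define

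$$
\psi(t)=-\sqrt{2+2\cos t+\tau^2},\qquad W(\phi_1,\phi_2)=\psi(\vartheta-\vartheta^\star)+\mu\,\psi(\phi_1-\phi_1^\star),
$$

and set

$$
u_i=\tanh(d_i-d_i^\star)\,g_{ij}\quad(i=1,2),\qquad u_j=-\kappa\sum_{i=1}^2\frac{\partial W}{\partial\phi_i}\,\frac{\mathrm i\,g_{ij}}{d_i^\star}.\tag{5}
$$

**Lemma 3.** Let Assumption 1 hold and let $K>0$. The constants $\mu,\kappa,\tau$ can be chosen so that the edge dynamics under (5) has a Hurwitz linearization at the desired edges, and so that the following holds. For every $\delta>0$ there is $\bar w>0$ such that:

1. Under perturbations bounded by $\bar w$, we have $\dot d_i>0$ whenever $d_i\le d_i^\star/2$.
2. Along every $\bar w$-perturbed solution, either both edge errors $|z_{ij}-z_{ij}^\star|$ are at most $\delta$ for all large $t$, or the divergence of (5) is at least $K+1$ for all large $t$.

Appendix B contains the proof.

### C. The relay

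A *relay* is a distance robot $v$ that follows two of its neighbors $s,s'$, called its *parents*. Put $\beta=z_{sv}^\star/z_{ss'}^\star$, so that $\beta\neq1$, and set

$$
r_v=(1-\beta)z_{vs}+\beta z_{vs'},\qquad u_v=\frac{r_v}{\sqrt{1+|r_v|^2}}.\tag{6}
$$

The *relay error* $r_v$ vanishes at $p^\star$. The field (6) has bounded divergence, and

$$
\dot r_v=-\frac{r_v}{\sqrt{1+|r_v|^2}}+(1-\beta)\dot p_s+\beta\dot p_{s'}.\tag{7}
$$

The laws (4)–(6) are smooth on $\Omega$, bounded, and of the form (1)–(2).

## V. THE $n$ ROBOT SETUP

Until Theorem 1, we suppose that Assumption 1 holds and that no three blind sets are pairwise disjoint.

### A. Decomposition of the graph

**Lemma 4.** The robots can be partitioned into an ordered list of *pieces* as follows. The first piece, the *spine*, is a path with at least one edge, and each of its ends is a bearing robot or a leaf of $\mathcal G$. With $S$ denoting the union of the earlier pieces, each later piece is one of the following:

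- An *ear*: the inner vertices of a path that starts and ends in $S$ and otherwise avoids $S$. The path may close up to a cycle.
- A *loop*: a cycle, disjoint from $S$, through a distance robot that has a neighbor in $S$.

*Proof:* Fix a rooted spanning tree. Every blind set induces a subtree. Choose a blind set whose top vertex is as deep as possible. Every blind set meeting it contains that vertex. Discard all blind sets containing the vertex and repeat. The chosen sets are pairwise disjoint, so there are at most two rounds. Hence at most two vertices meet all blind sets, and some path with at least one edge meets all blind sets.

Suppose an end of this path is a distance robot that is not a leaf. If it has a neighbor off the path, append that neighbor. Otherwise the end edge lies on a cycle, so its two vertices belong to the same blind sets, and we delete the end vertex. In both cases the new end is a bearing robot. Treating both ends gives the spine.

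Now let $S\ne\mathcal V$ be connected and contain the spine. Take an edge $\{s,v\}$ with $s\in S$ and $v\notin S$. If it lies on a cycle, follow that cycle until it first returns to $S$. This gives an ear.

If it is a bridge, its side $X$ containing $v$ misses $S$ and is therefore not blind. Thus $v\in\mathcal D$, and $v$ has a neighbor $s'\in X\cap\mathcal B$. If $\{v,s'\}$ were a bridge, its side containing $s'$ would be a blind subset of $X$, which is impossible. Hence $v$ lies on a cycle in $X$, which is a loop. Adding the new piece keeps $S$ connected, so the process can be continued. ∎

We next assign roles. In a loop, the vertex $v$ becomes a relay, with a parent $s\in S$ and a parent $s'$ on the cycle. In an ear whose first and last robots are both distance robots, the last robot becomes a relay. Its parents are its successor $s\in S$ and its predecessor $s'$ on the path.

The robots of a piece other than its relay form a possibly empty path, called its *chain*. We orient each chain so that its last robot is a bearing robot. This fails only for a spine with two distance leaves as ends. We then cut the chain into consecutive *cells* $Q_1,\dots,Q_L$:

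- If the first robot is a bearing robot, it forms a cell by itself, called a *single*.
- In a spine with two distance leaves as ends, the last three robots form a triple.
- All other cells are pairs, with the distance robot first.

The whole team has at most one triple. A *link* is an edge of a chain between consecutive cells. It joins a bearing robot in $Q_l$ to a distance robot in $Q_{l+1}$. A nonempty chain other than the spine also has two *anchors*. These are the edges of its ear or cycle that leave the chain at its first and last robots.

### B. Tasks and error coordinates

A *task* is an ordered pair $(i,j)$ of neighbors, and $i$ is its *owner*. We list tasks piece by piece. Within a chain, we go through the links from first to last. Each link contributes the task owned by its distance robot, followed by the task owned by its bearing robot. If the chain has anchors, we then list the first anchor and the last anchor, each owned by its end in the chain. Number all tasks $1,\dots,N$ in this order.

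Let $x=p-p^\star$. Let $y_0$ collect all relay errors and the errors $z_{ij}-z_{ij}^\star$ of all edges inside cells. The $k$-th task $(i,j)$ has the scalar error

$$
y_k=\langle a_k,z_{ij}-z_{ij}^\star\rangle .
$$

Here $a_k=\mathrm ig_{ij}^\star$ if $i\in\mathcal B$, while $a_k$ is a unit vector to be chosen if $i\in\mathcal D$. We regard all these errors as linear functions of $x$.

Each robot is also given *directions*. Initially these span the range of the derivative of its law (4)–(6) at $p^\star$:

- In a pair $(i,j)$, robot $i$ has $\gamma g_{ij}^\star$ and robot $j$ has $\mathrm i\gamma g_{ij}^\star$.
- In the triple, each distance robot has the direction of its desired edge, and the bearing robot has $1$ and $\mathrm i$.
- A relay has $1$ and $\mathrm i$. A single has none.

Task $k$ gives its owner a further direction $b_k\ne0$. It is perpendicular to the owner's earlier direction if there is one, and is otherwise to be chosen. Let $E_k\subset\mathbb C^n$ consist of the vectors whose $i$-th entry, for every $i$, lies in the real span of the directions of robot $i$ after the first $k$ tasks.

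Once the tasks of a piece have been listed, each of its robots has exactly two directions, except that each end of the spine has one. Hence $\dim E_N=2n-2$. We will also use the following property.

**(P)** The distance robot on the edge of task $k$ has two directions in $E_k$. If it is not the owner, it already has both in $E_{k-1}$.

Indeed, a distance robot that owns a task also has an initial direction. On a link, its task comes first. An anchor owned by a bearing robot ends at a relay or at a distance robot of an earlier piece. The latter is not a leaf, so it is not an end of the spine.

**Lemma 5.** The free parameters can be chosen so that, for every $k=0,\dots,N$, the map $(y_0,\dots,y_k)$ restricted to $E_k$ is an isomorphism.

*Proof:* The dimensions agree, since a pair, a triple, a relay, and a task contribute $2$, $4$, $2$, and $1$ to both sides. We prove injectivity.

Consider one chain. Let $e_0$ be the first direction given to its first robot, and let $e_l$ be the first direction given to the last robot of $Q_l$.

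If the chain has anchors, suppose for a moment that $x$ vanishes on $S$, equals $\xi$ on the chain, and has zero relay error. The relay of the piece, if present, then has $x_v=\beta\xi$. The error of an anchor task $k$ becomes $-\langle a_k,\lambda\xi\rangle$, where $\lambda=1$ if the anchor ends in $S$ and $\lambda=1-\beta$ if it ends at that relay. Call these nonzero functionals $\ell'(\xi)$ for the first anchor and $\ell''(\xi)$ for the last. We require:

- (a) $e_0$ and $e_l$ are not parallel whenever $Q_l$ is not a single.
- (b) If task $k=(i,j)$ is owned by the distance robot on the link from $Q_l$ to $Q_{l+1}$, then $\langle a_k,e_{l+1}\rangle\ne0$ and $\langle a_k,g_{ij}^\star\rangle\ne0$.
- (c) If there are anchors, then $\ell'(e_L)\ne0$, and $\ell',\ell''$ are independent.

Some of these conditions hold automatically. If $Q_1$ is a pair, then $e_0\perp e_1$. If $Q_1$ is the triple, Assumption 1 gives (a). If a chain with anchors starts with a single, it is a whole ear or a loop minus its relay. Both anchors then have the same $\lambda$, and $\ell',\ell''$ are independent because the anchors are not parallel.

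Now choose the free direction of the single, if any, then the numbers $\gamma$ in order, and finally the vectors $a_k$ of the distance robots. Each remaining condition excludes finitely many directions for one of these choices. Thus (a)–(c) can be met.

Let $x\in E_k$ satisfy $y_0=\dots=y_k=0$, and call the tasks $1,\dots,k$ *active*. By induction over the pieces, assume $x=0$ on $S$. Since $y_0=0$, the vector $x$ is constant on each cell. By (b), it is also constant across each link whose two tasks are active. If the chain is nonempty, let $Q_1,\dots,Q_l$ be the maximal initial run of cells joined by such links, and let $\xi$ be the value of $x$ on it.

If no anchor task of the chain is active, then either the run is a single with no direction, or $\xi\in\mathbb Re_0\cap\mathbb Re_l$ with $Q_l$ not a single. Hence $\xi=0$ by (a). If only the first anchor task is active, then $l=L$, $\xi\in\mathbb Re_L$, and $\ell'(\xi)=0$. If both are active, then $l=L$ and $\ell'(\xi)=\ell''(\xi)=0$. In these two cases (c) gives $\xi=0$.

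On a later cell that owns no active task, $x$ vanishes because the first and last robots of the cell have one direction each, and these are not parallel. The only later cell that can own an active task is $Q_{l+1}$, when $k$ is the task of its first robot. The value $\xi'$ there satisfies $\xi'\in\mathbb Re_{l+1}$ and $\langle a_k,\xi'\rangle=0$, so it vanishes by (b). Finally, $r_v=0$ gives $x_v=0$ at the relay. ∎

By Lemma 5, for each $k\ge1$ there is a unique linear functional

$$
\eta_k=y_k-(\text{a linear function of }y_0,\dots,y_{k-1})
$$

that vanishes on $E_{k-1}$. It does not vanish on $E_k$, where $y_0,\dots,y_k$ are independent. Multiplying $b_k$ by a nonzero real number, we arrange that

$$
\eta_k|_{E_{k-1}}=0,\qquad \eta_k([b_k]_i)=1\quad\text{for the owner }i\text{ of task }k.\tag{8}
$$

The map $(y_0,\eta_1,\dots,\eta_N)$ has rank $2n-2$ and vanishes on translations. It therefore gives linear coordinates for $x$ modulo translations.

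### C. The control law

Let $u^0$ be the sum of the laws (4)–(6) over all pairs, the triple, and all relays. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$.

If task $k=(i,j)$ is owned by a bearing robot, set

$$
u^k=-\langle a_k,g_{ij}\rangle\,[b_k]_i+|b_k|\,\chi(d_{ij}/d_{ij}^\star)\,[g_{ij}]_j .\tag{9}
$$

The second term makes the distance robot $j$ retreat when $i$ is close.

If the owner $i$ is a distance robot, let $m$ be the bearing robot in its cell and put $q=g_{im}/g_{im}^\star$. This unit complex number is the borrowed compass. Set

$$
u^k=-\big(1-\chi(d_{im}/d_{im}^\star)\big)\,\frac{\langle a_k,\bar q\,z_{ij}-z_{ij}^\star\rangle}{\sqrt{1+d_{ij}^2}}\;[q\,b_k]_i .\tag{10}
$$

A rotation of the measurements multiplies $q$ and $z_{ij}$ by the same factor, so (10) respects (2). The complete law is

$$
u=u^0+\nu\sum_{k=1}^N\varepsilon^k u^k,\qquad 0<\nu,\varepsilon\le1.\tag{11}
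$$

It is admissible, smooth on $\Omega$, bounded, and zero on $\mathcal S_p$.

The fields (10) have bounded derivatives. In (9), the first term has divergence at least $-|b_k|/d_{ij}$. The second has divergence $|b_k|/d_{ij}$ where $d_{ij}\le d_{ij}^\star/4$. Elsewhere both divergences are bounded. Together with Section IV, this gives a constant $K>0$ such that

$$
\text{the terms of (11) other than (5) have total divergence at least }-K.\tag{12}
$$

The constant $K$ does not depend on $\nu,\varepsilon,\mu,\kappa,\tau$. If there is a triple, we now fix $\mu,\kappa,\tau$ by applying Lemma 3 with this $K$.

### D. Stability analysis

The next lemma requires the errors $y_0$ to be small, but puts no bound on the other errors.

**Lemma 6.** There are $\varepsilon,\delta,\nu_0>0$ and a norm $\Lambda$ of $(y_0,\eta_1,\dots,\eta_N)$ with the following property. For every $\nu\in(0,\nu_0]$ there is $c_\nu>0$ such that solutions of (11) satisfy

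$$
\dot\Lambda\le-c_\nu\min(\Lambda,1)
$$

at almost every time at which $|y_0|\le\delta$.

*Proof:* By the definition of $\eta_k$, there is $C_0\ge1$ with

$$
|y_k-\eta_k|\le C_0\Big(|y_0|+\sum_{l<k}|\eta_l|\Big).\tag{13}
$$

Put $\theta=1/(4C_0(N+1))$, and define

$$
V=\max_k\theta^k|\eta_k|,\qquad\sigma=\min(V,1),
$$

with $V=0$ if $N=0$. We work where $|y_0|$ is below a fixed small threshold. There the cutoff factor in (10) equals one and $q=1+O(|y_0|)$. The constants $c,C$ below do not depend on $\nu$ or $\varepsilon$.

We first record four facts.

1. The field $u^0$ is a smooth function of $y_0$ alone and vanishes at $y_0=0$. Its derivative there has range in $E_0$. By (8), $|\eta_k(u^0)|\le C|y_0|^2$.
2. Each $u^k$ is bounded, translation invariant, smooth near $\mathcal S_p$, and zero on $\mathcal S_p$. Hence $|u^k|\le C(\sigma+|y_0|)$.
3. By (P), the field $u^l$ takes values in $E_l$ for $l\ge1$. Hence $\eta_k(u^l)=0$ for $1\le l<k$.
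4. By (P) and (8), $\eta_k(u^k)=-y_k/\varrho_k+O(|y_0|)$. Here $\varrho_k=d_{ij}$ for (9) and $\varrho_k=(1+d_{ij}^2)^{1/2}$ for (10). In both cases $0<\varrho_k\le C(1+V)$.

Suppose $V>0$, and let $k$ attain the maximum. Then $|\eta_l|\le\theta|\eta_k|$ for $l<k$, so (13) gives

$$
|y_k-\eta_k|\le C_0|y_0|+|\eta_k|/4.
$$

We claim that

$$
\operatorname{sgn}(\eta_k)\,\eta_k(u^k)\le-c\sigma+C|y_0|.\tag{14}
$$

If $C_0|y_0|\le|\eta_k|/4$, then $\operatorname{sgn}(\eta_k)y_k\ge V/2$, and fact 4 gives (14). Otherwise $\sigma\le C|y_0|$, and fact 2 gives (14) after enlarging $C$.

Combining (14) with facts 1–3, we get

$$
\operatorname{sgn}(\eta_k)\dot\eta_k\le C|y_0|^2+\nu\varepsilon^k\big(-c\sigma+C\varepsilon\sigma+C|y_0|\big).
$$

Fix $\varepsilon$ with $C\varepsilon\le c/2$. Along a solution, $V$ is locally Lipschitz. Wherever it is differentiable, $\dot V=\theta^k\operatorname{sgn}(\eta_k)\dot\eta_k$ if $V>0$, and $\dot V=0$ if $V=0$. Thus

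$$
\dot V\le-c_1\nu\sigma+C_1(\nu+|y_0|)|y_0|,\tag{15}
$$

with positive constants independent of $\nu$.

Under $u^0$ alone, $y_0$ obeys an autonomous system. Its linearization is block triangular, and it is Hurwitz by Lemmas 2 and 3 and by (7). The square root of a quadratic Lyapunov function is therefore a norm $\|\cdot\|$ for which, under (11) and for small $|y_0|$,

$$
\tfrac{d}{dt}\|y_0\|\le-c_2|y_0|+C_2\nu(\sigma+|y_0|)\tag{16}
$$

almost everywhere. Put $\Lambda=V+\frac{c_1}{2C_2}\|y_0\|$. For small enough $\delta$ and $\nu_0$, (15) and (16) give $\dot\Lambda\le-\frac12c_1\nu\sigma-c_3|y_0|$ with $c_3>0$. This implies the claim. ∎

We can now prove the main result.

**Theorem 1 (Stabilizability).** Let $\mathcal G$ be a connected bipartite graph with classes $\mathcal D$ and $\mathcal B$, and let the planar formation $p^\star$ satisfy Assumption 1. The following are equivalent:

- (i) Some admissible law is locally exponentially stabilizing.
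- (ii) Some smooth bounded admissible law is almost globally stabilizing.
- (iii) No three blind sets of $\mathcal G$ are pairwise disjoint.

If these hold and at most one distance robot is a leaf, the law in (ii) can be chosen so that every solution existing in $\Omega$ for all $t\ge0$ converges to a point of $\mathcal S_p$. There is then no equilibrium in $\Omega\setminus\mathcal S_p$ and no formation moving at a nonzero constant velocity.

*Proof:* Statement (ii) includes (i), and (i) implies (iii) by Proposition 1. Assume (iii), and take the law (11) with $\varepsilon,\delta,\nu_0$ from Lemma 6.

The sum in (11) perturbs $u^0$ by at most $C\nu$. By Lemmas 2 and 3, for any $\delta'>0$ we can choose $\nu\le\nu_0$ so that every solution on $[0,\infty)$ satisfies one of two alternatives:

- (A) All edge errors inside cells are at most $\delta'$ for all large $t$.
- (B) There is a triple, and the divergence of (5) is at least $K+1$ for all large $t$.

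In case (A), all bearing robots eventually have speed at most $C(\delta'+\nu)$. The parents of a relay are bearing robots. By (7), with the perturbation of the relay included, the relay errors are eventually at most $C(\delta'+\nu)$ as well, provided $\delta'$ and $\nu$ are small. Fix these two numbers so that (A) implies $|y_0|\le\delta$ for all large $t$.

Lemma 6 then shows that $\Lambda$ tends to zero, eventually at an exponential rate. Since $|u|\le C\Lambda$, the solution converges to a point of $\mathcal S_p$. Small sublevel sets of $\Lambda$ lie in $\{|y_0|<\delta\}$ and away from $\Sigma$, so Lemma 6 also gives local exponential stability.

In case (B), (12) gives $\operatorname{div}u\ge1$ for all large $t$.

If there is no triple, then (B) cannot occur, and Lemma 1 applies with $O=\mathbb C^n\setminus\Sigma$. This proves (ii). It also proves the last assertion, because a triple requires two distance leaves.

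If there is a triple, apply Lemma 1 to the sets

$$
O_m=\{p\notin\Sigma:\ d_1,d_2>1/m\}
$$

for all large integers $m$. By part 1 of Lemma 3, solutions cannot leave $O_m$ before reaching $\Sigma$. The divergence of (5) is bounded on $O_m$, so $\operatorname{div}u$ is bounded below there. These sets cover $\mathbb C^n\setminus\Sigma$. Hence almost every solution is collision-free and does not satisfy (B). It therefore satisfies (A) and converges. ∎

**Remark 1.** The condition on edge lengths in Assumption 1 is used only for the two edges of the triple. It can be dropped if at most one distance robot is a leaf.

**Remark 2.** The last assertion of Theorem 1 can fail with two distance leaves. Consider one bearing robot $j$ with two distance leaves, which is the (1B2D) setup of [8]. For a locally exponentially stabilizing law, $Du(p^\star)$ has rank four, and each leaf contributes rank at most one. Thus $F_j$, a map from the torus to the plane, has a nondegenerate zero at the desired bearings. Such a map has degree zero, so it has another zero. Together with the desired distances, this gives an undesired equilibrium. The flipped equilibrium of [8] therefore has a counterpart under every such law, although Theorem 1 shows that its basin can be made negligible under Assumption 1.

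## VI. EXAMPLES

All graphs in this section are connected and bipartite, and all formations are generic.

### A. Families of graphs

A bridgeless graph has no blind set, so it is almost globally stabilizable.

A tree is stabilizable exactly when it is a path. Indeed, each leaf is a blind set, and in a path each blind set contains an end.

The complete bipartite graphs, whose smallest members were studied in [8], are all almost globally stabilizable except for the stars with at least three leaves.

The two kinds of robot are not interchangeable. Join a hub by three bridges to three disjoint rings. If the hub is a distance robot, the three rings are blind and exponential stabilization is impossible. If it is a bearing robot, every blind set contains the hub, and the team is almost globally stabilizable.

### B. A ring of six robots

Let the odd robots of the ring $1,\dots,6$ be bearing robots. Take $(1,2,3)$ as the spine and $(4,5,6)$ as an ear. Robot $1$ is a single, $(2,3)$ and $(4,5)$ are pairs, and robot $6$ is a relay with parents $1$ and $5$. The tasks, in order, are

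$$
(2,1),\quad(1,2),\quad(4,3),\quad(5,6).
$$

The six components of $y_0$ and the four task errors give the ten shape coordinates. Every collision-free solution of (11) converges to the desired formation. This includes the generic formations in the open set of Proposition 2, which no positive gains in (3) can stabilize even locally.

## VII. CONCLUSIONS & FUTURE WORK

For generic planar formations on bipartite graphs, three disjoint blind sets are the only obstruction to exponential stabilization by admissible memoryless laws. In their absence, smooth bounded feedback also gives almost global convergence. The attractive flipped and moving formations found in [8] can therefore be avoided, for generic targets, with the same sensors and the same edges.

The construction has practical limits. Its gains decrease geometrically with the task index, and its constants depend on the whole desired formation. It prevents coincidences of point robots for almost every initial configuration, but guarantees no positive clearance. Faster designs and safety margins remain to be studied. So do the corresponding characterizations in three dimensions and for graphs with edges between robots of the same kind.

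## APPENDIX

### A. Proof of Lemma 1

Let $|u|\le M$ and $\operatorname{div}u\ge-K'$ on $O$, with $K'\geq0$. By taking countable unions, it suffices to consider initial points in a ball of radius $R$ and a fixed time $T$.

Divide $[0,T]$ into intervals of length $h$. Let $Z_m$ be the set of initial points whose solutions first reach $\Sigma$ during $(mh,(m+1)h]$. At time $mh$, these solutions are within $Mh$ of $\Sigma$ and inside the ball of radius $R+MT$. Since $\Sigma$ is a finite union of subspaces of codimension two, this region has volume at most $Ch^2$. Liouville's formula gives

$$
\operatorname{vol}Z_m\le Ce^{K'T}h^2.
$$

Summing over the $T/h$ intervals and letting $h\to0$ shows that collisions by time $T$ arise only from a null set.

Next, let $Z$ be the set of initial points of collision-free solutions with $\operatorname{div}u\ge1$ for all $t\ge T$. The image of $Z$ at time $t\ge T$ has volume at least $e^{-K'T+t-T}\operatorname{vol}Z$. It lies in a ball of radius $R+Mt$, whose volume grows only polynomially. Hence $\operatorname{vol}Z=0$. ∎

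### B. Proof of Lemma 3

In Steps 1–3, all constants are independent of $\tau$.

*Step 1: A lower bound on the input of the bearing robot.* We have $\psi'(t)=\sin t/|\psi(t)|$ and $2|\cos(t/2)|\le|\psi(t)|\le\sqrt5$. It follows that

$$
\frac{|\sin t|}{\sqrt5}\le|\psi'(t)|\le|\sin(t/2)|\le1,\qquad
\psi''(t)=\frac{\cos t+\psi'(t)^2}{|\psi(t)|}\le\frac12 .
$$

Moreover, $\psi''(0)>0$ and $\psi''(\pi)=-1/\tau$.

Put $h_i=\mathrm ig_{ij}/d_i^\star$. Then $u_j=-\kappa U$, where

$$
U=\sum_{i=1}^2\frac{\partial W}{\partial\phi_i}h_i=\psi'(\vartheta-\vartheta^\star)(h_2-h_1)+\mu\psi'(\phi_1-\phi_1^\star)h_1 .
$$

By Assumption 1, $|h_2-h_1|\ge m_0:=|1/d_1^\star-1/d_2^\star|>0$. Since $\sin\vartheta^\star\ne0$, there is also $\zeta>0$ such that

$$
\max\big(|\sin\vartheta|,\,|\sin(\vartheta-\vartheta^\star)|\big)\ge\zeta\qquad\text{for all }\vartheta.
$$

Fix $\mu=m_0\zeta d_1^\star/(2\sqrt5)$. Where $|\sin\vartheta|\ge\zeta$, the vectors $h_1,h_2$ are uniformly independent. Elsewhere $|U|\ge m_0\zeta/(2\sqrt5)$. Since $|\nabla W|$ is bounded, both cases give

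$$
c|\nabla W|\le|U|\le C|\nabla W|.\tag{17}
$$

*Step 2: Distances and descent.* Let $\bar w\le\kappa$. Along a perturbed solution,

$$
\dot d_i=-\tanh(d_i-d_i^\star)+O(\kappa|U|+\bar w).\tag{18}
$$

For small $\kappa$, this proves part 1 of the lemma. It also shows that $|d_i-d_i^\star|\le C\kappa$ for all large $t$. From now on we work in this band.

Put $\tilde h_i=(d_i^\star/d_i)h_i=h_i+O(\kappa)$. Since $u_i$ is radial, $\dot\phi_i=-\kappa\langle\tilde h_i,U\rangle+O(\bar w)$. By (17), for small $\kappa$,

$$
\dot W\le-c\kappa|\nabla W|^2+C\bar w|\nabla W|.\tag{19}
$$

*Step 3: Divergence.* As functions of $p_j$, the fields $h_i$ are divergence-free, and $\nabla_{p_j}\phi_i=\tilde h_i$. Therefore

$$
\operatorname{div}_{p_j}U=\psi''(\vartheta-\vartheta^\star)\langle\tilde h_2-\tilde h_1,h_2-h_1\rangle+\mu\psi''(\phi_1-\phi_1^\star)\langle\tilde h_1,h_1\rangle .
$$

Fix $\kappa$ small enough for Step 2, and so that both inner products lie between two positive constants throughout the band. Each distance robot contributes at least $-2$ to the divergence of (5).

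The function $W$ has four critical points, at which $\vartheta-\vartheta^\star$ and $\phi_1-\phi_1^\star$ belong to $\{0,\pi\}$. At each of the three undesired ones, one factor $\psi''$ equals $-1/\tau$ and the other is at most $1/2$. The divergence of (5) there is at least $c\kappa/\tau-C$. Fix $\tau$ so that this is at least $K+2$.

By continuity, for all small $R$, the divergence is at least $K+1$ whenever the distances are in the band and $\phi=(\phi_1,\phi_2)$ is within $R$ of an undesired critical point.

*Step 4: Trapping.* Take $R$ as above, small enough that the four discs of radius $R$ about the critical points are disjoint. The speed $|\dot\phi|$ is bounded in the band. By (19), moving from distance $R/2$ to distance $R$ from a critical point lowers $W$ by at least some $\Delta>0$, uniformly for all small $\bar w$.

Choose $R'<R/2$ such that $W$ varies by less than $\Delta/2$ on each disc of radius $R'$. Reduce $\bar w$ so that $\dot W$ is below a negative constant outside these small discs. Since $W$ is bounded, the solution visits the small discs at arbitrarily large times.

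Consider a trip that starts at a small disc, leaves the surrounding disc of radius $R$, and ends on next reaching a small disc. Each such trip lowers $W$ by at least $\Delta$. Between consecutive trips, $W$ rises by less than $\Delta/2$. There are therefore finitely many trips, and $\phi$ eventually stays in one disc of radius $R$.

If this disc is undesired, Step 3 gives the divergence bound. Otherwise $|U|\le CR$, and (18) gives $|d_i-d_i^\star|\le C(R+\bar w)$ for all large $t$. Taking $R$ and then $\bar w$ small enough in terms of $\delta$ proves part 2.

*Step 5: Linearization.* In the coordinates $(\phi_1,\phi_2,d_1,d_2)$, the linearization at the desired edges is block triangular. Its diagonal blocks are $-\kappa\Gamma\,\nabla^2W(\phi^\star)$ and $-I_2$, where $\Gamma$ is the Gram matrix of $h_1,h_2$ at $\phi^\star$. Both $\Gamma$ and $\nabla^2W(\phi^\star)$ are positive definite, so their product has positive eigenvalues. The linearization is therefore Hurwitz. ∎
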